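\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}

\def\F{\mathcal{F}}
\def\E{\mathcal{E}}
\def\M{\mathcal{M}}
\def\R{\mathbb{R}}
\def\e{\varepsilon}
\def\h{\mathsf{h}}
\def\Pl{\mathsf{P}}
\def\UOT{{\rm UOT}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[A critical dimension for the extended space regularisation]{The extended space regularisation of unbalanced optimal transport: a sum of Sinkhorn problems and a critical dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{49Q22, 94A17, 90C25, 82B26}
\keywords{unbalanced optimal transport, entropic regularisation, generalised entropic projection, critical dimension}

\begin{document}

\begin{abstract}
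Unbalanced optimal transport can be entropy-regularised on the original space, which gives the problem solved by Sinkhorn's algorithm, or, following Buze and Duong, on the extended space of positions and masses. We ask whether the second regularisation, at a fixed $\e>0$, smooths the transport plan at all. If the reference measure makes the two masses independent Gamma variables of shape $\theta$, we show that it is an infimal convolution of one unregularised problem and of original space regularisations with parameters $2/(n+2\theta)$, $n\geq0$. The dimension $d$ decides whether the unregularised term is used. For every reference measure comparable to the Gamma one, and for a class of costs containing the Hellinger--Kantorovich cost, a minimiser exists for all marginals and all $\e$ when $d\leq 4\theta+1$. When $d>4\theta+1$ and $\e$ is small, there is no minimiser for any pair of absolutely continuous marginals between which transport is possible. The plans of all minimising sequences then converge to a plan whose singular part is an exact Monge solution of an unregularised problem. Under mild conditions, the mass not moved by this map is of exact order $\e^{2\theta+1}$.
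\end{abstract}

\maketitle

\section{Introduction}

Let $X$ be a compact metric space, $\mu_0,\mu_1\in\M(X)$ two finite nonnegative measures and $c\colon X\times X\to[0,\infty]$ a cost. We write $(f,\mu)=\int f\,d\mu$, $|\mu|$ for the total mass of $\mu$, and $\F$ for the Kullback--Leibler divergence. The unbalanced optimal transport problem is
\begin{equation}\label{UOT}
\UOT(\mu_0,\mu_1)=\inf_{\gamma\in\M(X\times X)}\Big\{\sum_{i=0,1}\F(\gamma_i\mid\mu_i)+(c,\gamma)\Big\},
\end{equation}
where $\gamma_0,\gamma_1$ are the marginals of $\gamma$. It can also be posed on the extended space $Y=X\times[0,\infty)$, whose points $(x,s)$ record a position and a mass. Set
\[
K:=e^{-c/2},\qquad H:=s_0+s_1-2K(x_0,x_1)\sqrt{s_0s_1},\qquad \h_i\alpha:=\pi^{x_i}_\#(s_i\alpha).
\]
Then, by \cite[Theorem~5.8]{LMS18},
\begin{equation}\label{UOT-ext}
\UOT(\mu_0,\mu_1)=\inf_{\alpha\in S}(H,\alpha),\qquad S:=\{\alpha\in\M(Y\times Y)\mid \h_i\alpha=\mu_i,\ i=0,1\}.
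\end{equation}

Buze and Duong \cite{BD23} observed that the two formulations lead to two different entropic regularisations. Adding $\e\F(\gamma\mid\nu_X)$ in \eqref{UOT} gives the \emph{original space} regularisation $\UOT_{X,\e}$, which is the usual unbalanced Sinkhorn problem. Adding an entropy in \eqref{UOT-ext} gives the \emph{extended space} regularisation
\begin{equation}\label{UOTY}
\UOT_{Y,\e}(\mu_0,\mu_1):=\inf_{\alpha\in S}\big\{(H,\alpha)+\e\F(\alpha\mid\nu_Y)\big\}.
\end{equation}

The entropy in $\UOT_{X,\e}$ forces the optimal plan to have a density. This paper asks whether the entropy in \eqref{UOTY} does the same. There is a reason to doubt it. Replacing the particles described by $\alpha$ with fewer and heavier ones changes neither the constraints nor the cost, while the entropy counts particles. Part of the mass may therefore avoid the regularisation by travelling in very few, very heavy particles. We show that this happens exactly above a critical dimension.

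\subsection*{Contributions and outline of the paper}
Section~\ref{sec:setting} fixes the setting. Our reference measures have radial densities comparable to $s^{\theta-1}e^{-s}$ with $\theta>0$. This covers the weighted volume measure suggested in \cite{BD23}, as well as its Lebesgue counterparts.

In Section~\ref{sec:reg} we describe all minimising sequences of \eqref{UOTY}. For exact Gamma laws we then express one regularisation through the other (Theorem~\ref{thm:ladder}). Up to an explicit constant,
\[
\UOT_{Y,\e}(\mu_0,\mu_1)=\min_{\mu_i=\mu_i^\infty+\sum_n\mu_i^n}\Big\{\UOT(\mu_0^\infty,\mu_1^\infty)+\sum_{n\geq0}U_n(\mu_0^n,\mu_1^n)\Big\},
\]
where $U_n$ is an original space regularisation with parameter $2/(n+2\theta)$. These parameters do not depend on $\e$, which only multiplies the reference measures by $\e^{2\theta+1}$. Problem \eqref{UOTY} has a minimiser if and only if the unregularised term receives no mass.

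Section~\ref{sec:crit} contains the main result, Theorem~\ref{thm:main}, which identifies the critical dimension for $X\subset\R^d$ as
\[
d_*:=4\theta+1 .
\]
If $d\leq d_*$, the unregularised term is never used, whatever the marginals. If $d>d_*$ and the marginals are absolutely continuous, it carries almost all of the transport for small $\e$, and does so along a map. The value of $d_*$ can be guessed from the formula above. The $n$th problem can absorb a mass of order at most $\e^{2\theta+1}n^{2\theta-1/2}n^{-d/2}$, and these capacities are summable exactly when $d>d_*$. The same mechanism causes condensation in the ideal Bose gas \cite{ZUK77}, and on the sphere we recover the form of Einstein's law for the condensate fraction.

In Section~\ref{sec:cap} we show that the dichotomy persists when $\alpha$ is required to be a probability measure.

\subsection*{Comment on the scope of the results}
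Problem \eqref{UOTY} is the one defined in the introduction of \cite{BD23}. Existence of minimisers is obtained in \cite[Section~3.2]{BD23} after restricting to probability measures supported in $\{s_0,s_1\leq R\}$, with $R=|\mu_0|+|\mu_1|$. Our results do not contradict this. Without entropy the restriction costs nothing, and any larger $R$ would serve equally well. We show that with entropy, and for $d>d_*$, the plans become singular as $R\to\infty$ at fixed small $\e$.

\section{Setting}\label{sec:setting}

\subsection{Assumptions}
Let $m:=\mu_0\otimes\mu_1$. We always assume the following.
\begin{itemize}
\item[(A1)] The measures $\mu_0,\mu_1$ are nonzero and $K\colon X\times X\to[0,1]$ is continuous.
\item[(A2)] There are $\theta>0$, $\Lambda\geq1$ and a Borel function $w\colon Y\times Y\to[\Lambda^{-1},\Lambda]$ such that
\[
d\nu_Y=w\,(s_0s_1)^{\theta-1}e^{-s_0-s_1}\,ds_0\,ds_1\,dm(x_0,x_1).
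\]
\end{itemize}
Where the dimension matters we add a third assumption.
\begin{itemize}
\item[(A3)] $X\subset\R^d$, and $c$ is defined on $\R^d\times\R^d$ with $K$ continuous. On the open set $\{c<\infty\}$, the cost is $C^2$, the matrix $\nabla^2_{x_0x_1}c$ is invertible, and $x_1\mapsto\nabla_{x_0}c(x_0,x_1)$ is injective for each $x_0$.
\end{itemize}
Both $c=|x_0-x_1|^2$ and the Hellinger--Kantorovich cost, for which $K=\cos(|x_0-x_1|\wedge\frac\pi2)$, satisfy (A3). Each is a convex function of $x_0-x_1$ with positive definite Hessian on its domain.

\begin{remark}\label{rem:theta}
In \cite{BD23} the mass is written as $r^p$, where $r$ is the radial coordinate, and it is suggested to weight a $\sigma$-finite reference measure by $\exp(-r_0^p-r_1^p)$. The substitution $s=r^p$ turns the radial factor $r^{q}e^{-r^p}dr$ into that of (A2), with $\theta=(q+1)/p$. The measure $dr$ thus gives $d_*=1+4/p$, which equals $5$ for $p=1$ and $3$ for $p=2$. The Riemannian volume of the cone ($p=2$, $q=d$) gives $d_*=2d+3$ and is always subcritical. The spatial factor may be Lebesgue measure on $X$ if the $\mu_i$ have densities bounded above and below.
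\end{remark}

To $\alpha\in\M(Y\times Y)$ we associate three measures on $X\times X$,
\[
\Pl_i\alpha:=\pi^{(x_0,x_1)}_\#(s_i\alpha),\qquad \Pl\alpha:=\pi^{(x_0,x_1)}_\#(K\sqrt{s_0s_1}\,\alpha).
\]
We call $\Pl\alpha$ the \emph{plan} of $\alpha$. When $\alpha$ is the lift of a minimiser $\gamma$ of \eqref{UOT}, the optimality conditions of \cite[Section~6]{LMS18} give $\Pl\alpha=\gamma$. Note that
\begin{equation}\label{H-P}
(H,\alpha)=|\mu_0|+|\mu_1|-2|\Pl\alpha|\qquad\text{for }\alpha\in S.
\end{equation}

Section~\ref{sec:cap} requires the freedom to multiply $\nu_Y$ by a constant $z>0$. We therefore set
\[
\E_z(\alpha):=(H,\alpha)+\e\F(\alpha\mid z\nu_Y),\qquad \delta:=z\e^{2\theta+1},\qquad \rho:=\max\{2,\delta^{1/(2\theta+1)}\}.
\]
Problem \eqref{UOTY} is the case $z=1$. The constants in $\lesssim$, $\gtrsim$ and $\asymp$ never depend on $\e$ or $z$.

\subsection{Entropy identities}
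Let $F(s)=s\log s-s+1$. By definition $\F(\alpha\mid\beta)=\int F(d\alpha/d\beta)\,d\beta$ if $\alpha\ll\beta$, and $\F(\alpha\mid\beta)=\infty$ otherwise. Since $F(s)\geq(\sqrt s-1)^2$, the convergence $\F(\alpha_j\mid\beta)\to0$ implies $\alpha_j\to\beta$ in total variation. If $f$ takes values in $[-\infty,\infty)$, the measure $e^f\beta$ is finite and $f^+\in L^1(\alpha)$, then
\begin{equation}\label{tilt}
\F(\alpha\mid e^f\beta)=\F(\alpha\mid\beta)-(f,\alpha)+|e^f\beta|-|\beta|.
\end{equation}

By \emph{potentials} we mean a pair $a=(a_0,a_1)$ of positive Borel functions on $X$ with bounded logarithms. The function $a_i$ is always evaluated at $x_i$, and we put
\[
k:=\frac{K}{\sqrt{a_0a_1}},\qquad Q_a:=a_0s_0+a_1s_1-2K\sqrt{s_0s_1}.
\]
By \eqref{tilt}, for all $\mu_0',\mu_1'\in\M(X)$ and $\gamma\in\M(X\times X)$,
\begin{equation}\label{gap}
\sum_i\F(\gamma_i\mid\mu_i')+(c,\gamma)=\sum_i(1-a_i,\mu_i')+\sum_i\F(\gamma_i\mid a_i\mu_i')+\big(c+\log(a_0a_1),\gamma\big).
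\end{equation}
As $c+\log(a_0a_1)=-2\log k$, this gives weak duality:
\begin{equation}\label{weak}
k\leq1\quad\Longrightarrow\quad \UOT(\mu_0',\mu_1')\geq\sum_i(1-a_i,\mu_i').
\end{equation}

\subsection{Radial integrals}
The Gibbs measure with potentials $a$ is
\[
\alpha^a:=z\,e^{s_0+s_1-Q_a/\e}\,\nu_Y .
\]
Its projections to $X\times X$ are described by the series
\[
G(t):=\sum_{n\geq0}g_nt^n,\qquad M(t):=\sum_{n\geq0}\Big(\theta+\frac n2\Big)g_nt^n,\qquad g_n:=\frac{2^n\,\Gamma(\theta+n/2)^2}{n!}.
\]

\begin{lemma}\label{lem:radial}
Up to factors in $[\Lambda^{-1},\Lambda]$,
\begin{equation}\label{radial}
\e\,\pi^{(x_0,x_1)}_\#\alpha^a\asymp\delta\,(a_0a_1)^{-\theta}G(k)\,m,\qquad a_i\,\Pl_i\alpha^a\asymp\delta\,(a_0a_1)^{-\theta}M(k)\,m .
\end{equation}
If $w=w(x_0,x_1)$, both relations are equalities with $m$ replaced by $wm$. Moreover $M=\infty$ on $[1,\infty)$, and
\begin{equation}\label{M}
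M(t)\asymp(1-t)^{-d_*/2}\qquad\text{for }0\leq t<1.
\end{equation}
\end{lemma}

\begin{proof}
Substitute $s_i=\e t_i/a_i$, so that $Q_a/\e=t_0+t_1-2k\sqrt{t_0t_1}$. Expanding $\exp(2k\sqrt{t_0t_1})$ and integrating term by term gives \eqref{radial}. By the duplication formula,
\[
g_n=\frac{\sqrt\pi\,\Gamma(n/2+\theta)^2}{\Gamma(n/2+1/2)\,\Gamma(n/2+1)}\asymp(n+1)^{2\theta-3/2}.
\]
The coefficients of $M$ are therefore comparable to $(n+1)^{d_*/2-1}$, as are those of $(1-t)^{-d_*/2}$.
\end{proof}

\section{The extended space regularisation seen from the original space}\label{sec:reg}

The problem $\UOT_{X,\e}$ has been studied extensively, see for instance \cite{CPSV18,SFVTP19,NPT25,APP26}. Apart from \cite{BD23}, the only work on $\UOT_{Y,\e}$ known to us is \cite{STVvR24}. There positions and masses range over finite sets, so mass cannot escape. Two other lines of work are close to ours.

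\begin{remark}
Entropy minimisation under unbounded moment constraints need not have a solution. Minimising sequences then converge to Csisz\'ar's generalised projection \cite{Csi84,Leo10}, of which the measure $\alpha_*$ below is an instance. With finitely many constraints, random weights with exponential tails are known to produce singular solutions \cite{GG97}, and for Burg's entropy the occurrence of singular parts depends on the dimension \cite{BL93}. Here the multipliers are two functions of which little regularity is known, and the task is to decide when the generalised projection satisfies the constraints.
\end{remark}

\begin{remark}
For balanced transport regularised by a divergence of linear growth, Terj\'ek and Gonz\'alez-S\'anchez \cite[Theorem~3]{TG22} show that any singular part of an optimal plan is $c$-cyclically monotone. Proposition~\ref{prop:seq} is an analogue of this, although our entropy is superlinear. They also give a sufficient condition for the singular part to vanish, based on a Lipschitz bound for the duality gap \cite[Definition~5]{TG22}. In our setting such an argument would need lower bounds on the marginals and, for general $\e$, would reach only $d\leq d_*/2$.
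\end{remark}

\subsection{Dual formulation}
We first construct admissible Gibbs measures with bounded masses. Let $Y_R:=\{s_0,s_1\leq R\}\subset Y\times Y$.

\begin{lemma}\label{lem:cap}
Fix $\e,z>0$. There are numbers $\ell\asymp(\delta\rho^{-\theta})^{1/(1+\theta)}$ and $L<\infty$ and, for all large $R$, potentials $a^R$ with values in $[\ell,L]$ such that
\[
\alpha_R:=\mathbf 1_{Y_R}\,\alpha^{a^R}\in S,\qquad \sum_i(a_i^R,\mu_i)+\e|\alpha_R|\lesssim\rho,
\]
uniformly in $R$. As $R\to\infty$, $a^R$ converges in $L^2(\mu_0)\times L^2(\mu_1)$.
\end{lemma}

\begin{proof}
Let $0<\ell\leq\rho\leq L$, to be chosen, and let $\mathcal A\subset L^2(\mu_0)\times L^2(\mu_1)$ be the set of pairs with values in $[\ell,L]$. The functional
\[
J_R(a):=\sum_i(a_i,\mu_i)+\e\,\alpha^a(Y_R)
\]
is convex and continuous on this bounded closed convex set, so it has a minimiser $a^R$. For the constant pair $(\rho,\rho)$ we have $k\leq1/2$. Hence \eqref{radial} gives
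\[
J_R(a^R)\leq J_R(\rho,\rho)\lesssim\rho+\delta\rho^{-2\theta}\lesssim\rho,
\]
with constants independent of $\ell,L,R$. In particular, $a_1^R\leq C\rho$ on a set of $\mu_1$-measure at least $|\mu_1|/2$.

The density of $\h_0\alpha_R$ with respect to $\mu_0$ is $I_R(x_0,a_0^R(x_0))$, where
\[
I_R(x_0,t):=z\int_X\int_{[0,R]^2}s_0\,e^{-(ts_0+a_1^Rs_1-2K\sqrt{s_0s_1})/\e}\,w\,(s_0s_1)^{\theta-1}\,ds_0\,ds_1\,d\mu_1 .
\]
The gradient of $J_R$ with respect to $a_0$ at $a^R$ is $1-I_R(x_0,a_0^R(x_0))$. Since $K\geq0$,
\[
I_R(x_0,\ell)\geq\frac{z|\mu_1|}{2\Lambda}\int_0^Rs^\theta e^{-\ell s/\e}\,ds\int_0^Rs^{\theta-1}e^{-C\rho s/\e}\,ds .
\]
As $R\to\infty$, the right-hand side tends to a fixed multiple of $\delta\ell^{-1-\theta}\rho^{-\theta}$. Take $\ell$ to be a small fixed multiple of $(\delta\rho^{-\theta})^{1/(1+\theta)}$. Then $\ell\leq\rho$, and $I_R(\cdot,\ell)>1$ for all large $R$. If $L\ell\geq4$, the computation of Lemma~\ref{lem:radial} gives
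\[
I_R(\cdot,L)\leq\Lambda\delta L^{-1-\theta}\ell^{-\theta}M(1/2)|\mu_1|,
\]
which is less than $1$ for large $L$. We choose $\ell$ and $L$ so that the same inequalities hold with the two indices exchanged. The first order conditions on $\mathcal A$ now exclude the values $\ell$ and $L$ almost everywhere. The gradient therefore vanishes, that is, $\alpha_R\in S$.

For $R\geq1$ the functional $J_R-J_1$ is convex. The Hessian in $(a_0,a_1)\in[\ell,L]^2$ of the integrand of $J_1$ is at least
\[
\frac{z\,e^{-2L/\e}}{\e\Lambda}\int_{[0,1]^2}(s_0,s_1)\otimes(s_0,s_1)\,(s_0s_1)^{\theta-1}\,ds_0\,ds_1,
\]
a positive definite matrix. So the $J_R$ are strongly convex on $\mathcal A$, uniformly in $R\geq1$. For some $\lambda>0$ and all $R'>R\geq 1$,
\[
\lambda\|a^{R'}-a^R\|^2\leq J_R(a^{R'})-J_R(a^R)\leq J_{R'}(a^{R'})-J_R(a^R).
\]
The minimum values are nondecreasing and bounded, so $a^R$ is Cauchy.
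\end{proof}

\begin{prop}\label{prop:dual}
There are potentials $a$, and continuous potentials $\bar a$ with
\begin{equation}\label{abar}
\ell\leq\bar a_i\leq a_i\ \text{ on }X,\qquad K^2\leq\bar a_0\bar a_1\ \text{ on }X\times X,
\end{equation}
such that $\alpha_*:=\alpha^a$ has the following properties.
\begin{itemize}
\item[(i)] The defects $\kappa_i:=\mu_i-\h_i\alpha_*$ are nonnegative, $\sum_i(a_i,\mu_i)+\e|\alpha_*|\lesssim\rho$, and $(M(k),m)<\infty$. In particular $k<1$ holds $m$-almost everywhere.
\item[(ii)] For every $\alpha\in S$,
\begin{equation}\label{pyth}
\E_z(\alpha)=V+\e\F(\alpha\mid\alpha_*),\qquad V:=\sum_i(1+\e-a_i,\mu_i)+\e\big(z|\nu_Y|-|\alpha_*|\big).
\end{equation}
\item[(iii)] We have $\inf_S\E_z=V$, and some sequence $\alpha_{R_j}$ is minimising.
\end{itemize}
Consequently, every minimising sequence converges to $\alpha_*$ in total variation. A minimiser exists if and only if $\kappa_0=\kappa_1=0$, and it then equals $\alpha_*$.
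\end{prop}

\begin{proof}
Let $a$ be the limit in Lemma~\ref{lem:cap}, and choose $R_j\to\infty$ with $a_i^{R_j}\to a_i$ $\mu_i$-almost everywhere. Fatou's lemma gives $\h_i\alpha_*\leq\mu_i$ and $|\alpha_*|\leq\liminf_j|\alpha_{R_j}|$. Together with Lemmas~\ref{lem:radial} and~\ref{lem:cap}, this proves (i).

Define
\[
\bar a_0(x_0):=\max\Big\{\ell,\ \operatorname*{ess\,sup}_{x_1}\frac{K^2(x_0,x_1)}{a_1(x_1)}\Big\},\qquad
\bar a_1(x_1):=\max\Big\{\ell,\ \max_{x_0\in X}\frac{K^2(x_0,x_1)}{\bar a_0(x_0)}\Big\},
\]
where the essential supremum refers to $\mu_1$. These functions are continuous, because $K$ is uniformly continuous, and $K^2\leq\bar a_0\bar a_1$. Since $k<1$ almost everywhere, Fubini's theorem gives $\bar a_0\leq a_0$ $\mu_0$-almost everywhere. Restricting $x_0$ to a countable dense set shows that $\bar a_1\leq a_1$ $\mu_1$-almost everywhere. Changing $a$ on null sets, we obtain \eqref{abar}.

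We have $\alpha_*=e^fz\nu_Y$ with $\e f=\sum_i(1+\e-a_i)s_i-H$. The function $|f|$ is bounded by a multiple of $s_0+s_1$, so it is integrable for each $\alpha\in S$. Thus \eqref{tilt} gives (ii), and hence $\inf_S\E_z\geq V$. Inserting the density of $\alpha_R$ into $\E_z$ gives
\[
\E_z(\alpha_R)=\sum_i(1+\e-a_i^R,\mu_i)+\e\big(z|\nu_Y|-|\alpha_R|\big).
\]
Therefore $\limsup_j\E_z(\alpha_{R_j})\leq V$, which proves (iii). The remaining statements follow from \eqref{pyth}.
\end{proof}

From now on $a$, $\bar a$, $k$, $\alpha_*$ and $\kappa_i$ denote the objects of Proposition~\ref{prop:dual}. We put $\bar k:=K/\sqrt{\bar a_0\bar a_1}$, so that $k\leq\bar k\leq1$ everywhere.

\subsection{Minimising sequences}
The defects $\kappa_i$ are the mass that escapes to $s_i=\infty$. This mass remains visible on $X\times X$, where it is transported optimally.

\begin{prop}\label{prop:seq}
Let $(\alpha_j)\subset S$ be a minimising sequence for $\E_z$. Then $(\Pl\alpha_j)$ is narrowly precompact, and each limit point has the form $\Pl\alpha_*+\gamma^\infty$, where
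\begin{equation}\label{ginf}
\gamma^\infty\geq0,\qquad \gamma^\infty_i=a_i\kappa_i,\qquad k=1\quad\gamma^\infty\text{-almost everywhere}.
\end{equation}
Any such $\gamma^\infty$ is singular with respect to $m$ and is a minimiser for $\UOT(\kappa_0,\kappa_1)$. The value of this problem is $\sum_i(1-a_i,\kappa_i)$.
\end{prop}

\begin{proof}
Precompactness holds because $X$ is compact and $2|\Pl\alpha_j|\leq|\mu_0|+|\mu_1|$. By \eqref{pyth}, $\F(\alpha_j\mid\alpha_*)\to0$. We may thus write $\alpha_j=\sigma_j\alpha_*$ with $\sigma_j\to1$ in $L^1(\alpha_*)$, and split
\[
\alpha_j=(\sigma_j\wedge1)\alpha_*+\beta_j,\qquad\beta_j:=(\sigma_j-1)^+\alpha_* .
\]
Since $s_i\in L^1(\alpha_*)$, dominated convergence applies to the first part. It gives $\h_i\beta_j\to\kappa_i$ and $\Pl\alpha_j-\Pl\beta_j\to\Pl\alpha_*$ in total variation.

We claim that $(Q_a,\beta_j)\to0$. Note that $Q_a\geq0$, because $k\leq1$. Applying \eqref{radial} with $2\e$ in place of $\e$ shows that $e^{Q_a/(2\e)}\in L^1(\alpha_*)$. By Young's inequality $\sigma t\leq F(\sigma)+e^t$, for each $N>0$,
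\[
(Q_a,\beta_j)\leq N|\beta_j|+2\e\F(\alpha_j\mid\alpha_*)+2\e\int_{\{Q_a>N\}}e^{Q_a/(2\e)}\,d\alpha_* .
\]
Letting $j\to\infty$ and then $N\to\infty$ proves the claim.

Now $Q_a=\sum_i(a_i-\bar a_i)s_i+Q_{\bar a}$, and all three terms are nonnegative. It follows that $a_i=\bar a_i$ $\kappa_i$-almost everywhere and that $(Q_{\bar a},\beta_j)\to0$. Moreover,
\begin{equation}\label{Qbar}
Q_{\bar a}\geq\big(\sqrt{\bar a_0s_0}-\sqrt{\bar a_1s_1}\big)^2,\qquad Q_{\bar a}\geq(1-\bar k)(\bar a_0s_0+\bar a_1s_1).
\end{equation}
The first bound and the Cauchy--Schwarz inequality give $\int|\bar a_0s_0-\bar a_1s_1|\,d\beta_j\to0$. As $2K\sqrt{s_0s_1}=\bar a_0s_0+\bar a_1s_1-Q_{\bar a}$, the differences between the three measures $\Pl\beta_j$, $\bar a_0\Pl_0\beta_j$ and $\bar a_1\Pl_1\beta_j$ tend to zero in total variation. Let $\gamma^\infty$ be their common narrow limit along a subsequence. Its $i$th marginal is $\lim\bar a_i\h_i\beta_j=\bar a_i\kappa_i=a_i\kappa_i$. The second bound in \eqref{Qbar} and the continuity of $\bar k$ give $(1-\bar k,\gamma^\infty)=0$. Since $a_i=\bar a_i$ $\kappa_i$-almost everywhere, $k=\bar k=1$ holds $\gamma^\infty$-almost everywhere. This proves \eqref{ginf}.

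Singularity follows from Proposition~\ref{prop:dual}(i). For $\gamma=\gamma^\infty$ and $\mu_i'=\kappa_i$, the last two terms of \eqref{gap} vanish, so $\gamma^\infty$ attains the bound \eqref{weak}.
\end{proof}

In particular, a measure $\gamma^\infty$ satisfying \eqref{ginf} always exists, and $\E_z$ has a minimiser on $S$ if and only if $\gamma^\infty=0$.

\subsection{Formulation as a sum of original space problems}
In this subsection $z=1$ and $w=w(x_0,x_1)$, and we set $\nu_X:=wm$. For $n\geq0$ let
\[
\tau_n:=\frac2{n+2\theta},\qquad c_n:=\frac{n}{n+2\theta}\,c,\qquad\nu_n:=\frac{\e^{2\theta+1}g_n}{\tau_n}\,\nu_X,
\]
with $c_0\equiv0$, and define
\[
U_n(\mu_0',\mu_1'):=\inf_{\gamma\in\M(X\times X)}\Big\{\sum_i\F(\gamma_i\mid\mu_i')+(c_n,\gamma)+\tau_n\F(\gamma\mid\nu_n)\Big\}-\tau_n|\nu_n| .
\]
This is the original space regularisation with parameter $\tau_n$, cost $c_n$ and reference measure $\nu_n$. The additive normalisation is that of \cite{CPSV18}, denoted $\widetilde{\UOT}_{X,\tau_n}$ in \cite{BD23}.

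\begin{theorem}\label{thm:ladder}
Suppose that $w$ does not depend on $(s_0,s_1)$. For every $\e>0$,
\[
\UOT_{Y,\e}(\mu_0,\mu_1)=\e\big(|\mu_0|+|\mu_1|+|\nu_Y|\big)+\min\Big\{\UOT(\mu_0^\infty,\mu_1^\infty)+\sum_{n\geq0}U_n(\mu_0^n,\mu_1^n)\Big\},
\]
where the minimum runs over all decompositions $\mu_i=\mu_i^\infty+\sum_{n\geq0}\mu_i^n$ into nonnegative measures. The optimal decomposition is unique, and $\mu_i^\infty=\kappa_i$.
\end{theorem}

\begin{proof}
Since $1/\tau_n=\theta+n/2$ and $c_n/\tau_n=nc/2$, we can define
\[
\gamma^n:=e^{-(c_n+\log(a_0a_1))/\tau_n}\nu_n=(a_0a_1)^{-\theta}k^n\,\nu_n .
\]
Lemma~\ref{lem:radial} then states that
\begin{equation}\label{sums}
\sum_n\tau_n|\gamma^n|=\e|\alpha_*|,\qquad\sum_n\gamma^n=a_0\Pl_0\alpha_*=a_1\Pl_1\alpha_* .
\end{equation}
By \eqref{gap} with the cost $c_n$, and by \eqref{tilt},
\begin{equation}\label{Un}
U_n(\mu_0',\mu_1')=\sum_i(1-a_i,\mu_i')-\tau_n|\gamma^n|+\inf_\gamma\Big\{\sum_i\F(\gamma_i\mid a_i\mu_i')+\tau_n\F(\gamma\mid\gamma^n)\Big\}.
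\end{equation}
The last infimum is nonnegative. It vanishes if and only if $a_i\mu_i'=\gamma^n_i$ for $i=0,1$, because convergence in entropy implies convergence in total variation.

Take any decomposition, sum \eqref{Un} over $n$, and apply \eqref{weak} to $(\mu_0^\infty,\mu_1^\infty)$. By \eqref{sums}, the expression to be minimised is well defined in $(-\infty,\infty]$ and is at least
\[
\sum_i(1-a_i,\mu_i)-\e|\alpha_*|=V-\e\big(|\mu_0|+|\mu_1|+|\nu_Y|\big).
\]
Equality forces $\mu_i^n=\gamma^n_i/a_i$ for all $n$, and then $\mu_i^\infty=\kappa_i$ by \eqref{sums}. For this decomposition, equality does hold by Proposition~\ref{prop:seq}. Finally, $V=\UOT_{Y,\e}(\mu_0,\mu_1)$.
\end{proof}

\section{The critical dimension}\label{sec:crit}

We return to general $w$ and $z$, and assume (A3) until the example in Section~\ref{sec:example}.

\subsection{Geometry of the contact set}
We first show that $\gamma^\infty$ is induced by a map, using the classical argument of \cite{GM96}.

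\begin{prop}\label{prop:monge}
If $\mu_0$ is absolutely continuous, then \eqref{ginf} has a unique solution. It has the form $\gamma^\infty=({\rm id},T)_\#(a_0\kappa_0)$ for a Borel map $T$.
\end{prop}

\begin{proof}
For $x\in\R^d$ let $f(x):=\min_{x_1\in X}\{c(x,x_1)+\log\bar a_1(x_1)\}$. The function $e^{-f}=\max_{x_1}K^2(\cdot,x_1)/\bar a_1(x_1)$ is continuous. On a small ball around any point of $\{f<\infty\}$, the minimum can therefore be restricted to those $x_1$ for which $K(\cdot,x_1)$ exceeds a fixed positive constant on the ball. Hence $f$ is locally Lipschitz on the open set $\{f<\infty\}$.

If $\bar k(x_0,x_1)=1$, then $f(x_0)$ is finite and $x_1$ attains the minimum. If $f$ is also differentiable at $x_0$, then $\nabla f(x_0)=\nabla_{x_0}c(x_0,x_1)$, and this determines $x_1$ by (A3). By Rademacher's theorem, the compact set $\{\bar k=1\}$ has at most one point above $\mu_0$-almost every $x_0$. Any solution of \eqref{ginf} is concentrated on this set and has first marginal $a_0\kappa_0\ll\mu_0$, which proves the claim.
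\end{proof}

Both halves of the dichotomy come from a single inequality for the duality gap
\[
D:=-2\log k=c+\log a_0+\log a_1\geq0 .
\]
The inequality is Minty's change of variables, as used in \cite{MPW12}. Its consequence for the sublevel sets of $D$ is the quadratic detachment of \cite[Section~4]{CPT23}. Neither requires any regularity of $a$.

\begin{lemma}\label{lem:minty}
Each point of $\{c<\infty\}$ has a bounded neighbourhood $U=U_0\times U_1$ and linear coordinates $(u,v)\in\R^d\times\R^d$, depending only on $c$ and the point, such that
\begin{equation}\label{minty}
D(x_0,x_1')+D(x_0',x_1)+\tfrac18|v-v'|^2\leq D(x_0,x_1)+D(x_0',x_1')+\tfrac38|u-u'|^2
\end{equation}
for all $(x_0,x_1),(x_0',x_1')\in U\cap X^2$. If $d>d_*$, then for each $t>0$,
\begin{equation}\label{capacity}
\int_{X^2\cap\{K\geq t\}}M(k)\,dx_0\,dx_1\leq C_t,
\end{equation}
where $C_t<\infty$ does not depend on $\e$ or $z$.
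\end{lemma}

\begin{proof}
Let $A$ be the value of $-\nabla^2_{x_0x_1}c$ at the given point, and set $u=x_0+Ax_1$ and $v=x_0-Ax_1$. Choose a product of open balls $U\subset\{c<\infty\}$ on which
\[
|\xi\cdot(\nabla^2_{x_0x_1}c+A)\zeta|\leq\tfrac12|\xi||A\zeta|\qquad\text{for all }\xi,\zeta\in\R^d.
\]
The potentials cancel in $D(x_0,x_1')+D(x_0',x_1)-D(x_0,x_1)-D(x_0',x_1')$. With $\xi=x_0'-x_0$ and $\zeta=x_1'-x_1$, this expression equals
\[
-\int_0^1\!\!\int_0^1\xi\cdot\nabla^2_{x_0x_1}c(x_0+r\xi,x_1+r'\zeta)\,\zeta\,dr\,dr'\leq\xi\cdot A\zeta+\tfrac12|\xi||A\zeta| .
\]
Since $4\,\xi\cdot A\zeta=|u-u'|^2-|v-v'|^2$ and $4|\xi||A\zeta|\leq|u-u'|^2+|v-v'|^2$, we obtain \eqref{minty}.

Taking $u=u'$ in \eqref{minty} shows that each section of $U\cap X^2\cap\{D\leq r\}$ at fixed $u$ has diameter at most $4\sqrt r$ in the variable $v$. Finitely many sets $U$ cover the compact set $X^2\cap\{K\geq t\}$. By Fubini's theorem, the part of this set where $D\leq r$ has Lebesgue measure at most $C_t'r^{d/2}$. By \eqref{M}, $M(k)\lesssim(D\wedge1)^{-d_*/2}$. The layer cake formula now gives \eqref{capacity}, since $\int_0^1r^{(d-d_*)/2-1}dr<\infty$.
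\end{proof}

\subsection{Existence and non-existence of minimisers}
Let
\[
\mathfrak m:=\tfrac12\big(|\mu_0|+|\mu_1|-\UOT(\mu_0,\mu_1)\big).
\]
By \eqref{UOT-ext} and \eqref{H-P}, $\mathfrak m=\sup_{\alpha\in S}|\Pl\alpha|$ is the mass transported in the unregularised problem. If $(K,m)>0$, then $\mathfrak m>0$, as one sees by taking $\alpha=(x_0,|\mu_0|,x_1,|\mu_1|)_\#m/|m|$.

\begin{theorem}\label{thm:main}
Assume {\rm(A1)--(A3)}, and let $z=1$.
\begin{itemize}
\item[(i)] If $d\leq4\theta+1$, then \eqref{UOTY} has a unique minimiser for every $\e>0$. Its plan is absolutely continuous with respect to $\mu_0\otimes\mu_1$.
\item[(ii)] In every dimension, the same holds for all sufficiently large $\e$.
\item[(iii)] Let $d>4\theta+1$, let $\mu_0,\mu_1$ be absolutely continuous, and let $(K,m)>0$. Then \eqref{UOTY} has no minimiser for any sufficiently small $\e$. For each such $\e$, every minimising sequence satisfies
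\[
\Pl\alpha_j\to\Pl\alpha_*+\gamma^\infty\quad\text{narrowly},
\]
where $\gamma^\infty=({\rm id},T)_\#(a_0\kappa_0)\neq0$ solves the unregularised problem $\UOT(\kappa_0,\kappa_1)$. Moreover,
\begin{equation}\label{limits}
|\Pl\alpha_*|\to0,\qquad|\gamma^\infty|\to\mathfrak m\qquad\text{as }\e\to0 .
\end{equation}
\item[(iv)] In the setting of {\rm(iii)}, suppose also that the densities are bounded and that each point of either support is at finite cost from some point of the other. Then $|\mu_i-\kappa_i|\asymp\e^{2\theta+1}$ for $\e\leq1$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) We show that $\gamma^\infty=0$, for any $z>0$. Suppose otherwise. Since $\gamma^\infty$ is concentrated on $\{c<\infty\}$, its restriction $\eta$ to one of the sets $U$ of Lemma~\ref{lem:minty} is nonzero. We have $D=0$ $\eta$-almost everywhere. For $\eta\otimes\eta$-almost every pair of points, \eqref{minty} therefore gives
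\[
1-k(x_0,x_1')\leq\tfrac12D(x_0,x_1')\leq|u-u'|^2 .
\]
The image of $\eta\otimes\eta$ under $(x_0,x_1')$ is $\eta_0\otimes\eta_1\leq a_0a_1m$. Let $\varpi:=u_\#\eta$. By \eqref{M} and Proposition~\ref{prop:dual}(i),
\begin{equation}\label{energy}
\iint\frac{d\varpi(u)\,d\varpi(u')}{|u-u'|^{d_*}}\lesssim\int a_0a_1M(k)\,dm<\infty .
\end{equation}
On the other hand, $\varpi$ is a nonzero measure on $\R^d$ with bounded support. For $r\leq1$, cover the support by $O(r^{-d})$ disjoint cubes of diameter $r$. The Cauchy--Schwarz inequality gives $(\varpi\otimes\varpi)\{|u-u'|\leq r\}\geq C^{-1}r^d$ for some $C$. The left-hand side of \eqref{energy} is thus at least $C^{-1}d_*\int_0^1r^{d-d_*-1}dr=\infty$, a contradiction.

(ii) For $\e\geq2$ we have $\rho=\e$ and $\ell\asymp\e$. Hence $k\leq1/\ell<1$ everywhere for large $\e$, and $\gamma^\infty=0$.

(iii) We first show, for general $z$, that $|\Pl\alpha_*|\to0$ whenever $\delta\to0$. Fix $t>0$, and let $B_i$ be the set where the density of $\mu_i$ exceeds $1/t$. By the Cauchy--Schwarz inequality and $\h_i\alpha_*\leq\mu_i$, the sets $\{K<t\}$, $B_0\times X$ and $X\times B_1$ have total $\Pl\alpha_*$-measure at most
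\[
\omega(t):=t\sqrt{|\mu_0||\mu_1|}+\sqrt{\mu_0(B_0)|\mu_1|}+\sqrt{|\mu_0|\,\mu_1(B_1)} .
\]
Outside these sets, $a_0a_1\geq K^2\geq t^2$ and the density of $m$ is at most $t^{-2}$. Also $2\Pl\alpha_*\leq\sum_ia_i\Pl_i\alpha_*$, because $Q_a\geq0$. Thus \eqref{radial} and \eqref{capacity} give
\[
|\Pl\alpha_*|\leq\omega(t)+\Lambda\,t^{-2\theta-2}C_t\,\delta .
\]
Since $\omega(t)\to0$ as $t\to0$, the claim follows.

Now let $z=1$, and let $(\alpha_j)$ be a minimising sequence. By Propositions~\ref{prop:seq} and~\ref{prop:monge}, the whole sequence $\Pl\alpha_j$ converges to $\Pl\alpha_*+\gamma^\infty$. By \eqref{UOT-ext}, \eqref{pyth} and \eqref{weak},
\begin{equation}\label{sandwich}
\UOT(\mu_0,\mu_1)\leq\lim_j(H,\alpha_j)\leq V\leq\UOT(\mu_0,\mu_1)+\e\big(|\mu_0|+|\mu_1|+|\nu_Y|\big).
\end{equation}
In view of \eqref{H-P}, this implies $|\Pl\alpha_*|+|\gamma^\infty|\to\mathfrak m$ as $\e\to0$, and \eqref{limits} follows. As $\mathfrak m>0$, we have $\gamma^\infty\neq0$ for small $\e$, so there is no minimiser.

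(iv) For $\e\leq1$ we have $\rho=2$, so $(a_i,\mu_i)\lesssim1$. Integrating $a_0a_1\geq K^2$ gives
\[
a_0(x_0)\,(a_1,\mu_1)\geq\int K^2(x_0,x_1)\,d\mu_1(x_1).
\]
The right-hand side is continuous and positive on the support of $\mu_0$. With the symmetric argument, we find $t>0$, independent of $\e$, such that $a_i\geq t$ on the support of $\mu_i$. On the support of $m$ we then have $k\leq1/2$ wherever $K<t/2$. Hence $(M(k),m)\lesssim1$, by \eqref{capacity} and the boundedness of the densities. By \eqref{radial},
\[
|\mu_i-\kappa_i|=|\h_i\alpha_*|\asymp\e^{2\theta+1}\int a_i^{-1}(a_0a_1)^{-\theta}M(k)\,dm .
\]
We have just bounded this integral from above. It is bounded from below by Jensen's inequality, since $M\geq M(0)>0$ and $(a_0,\mu_0)+(a_1,\mu_1)\lesssim1$.
\end{proof}

\subsection{Example: uniform measures on the sphere}\label{sec:example}
Section~\ref{sec:reg} does not use (A3). It therefore applies to $X=\mathbb S^d$ with the Hellinger--Kantorovich cost, for which $K=(x_0\cdot x_1)^+$. Let $\mu_0,\mu_1$ be uniform, with possibly different masses. Take $z=1$ and $w=1/|m|$, so that $\nu_X$ is the uniform probability measure on $X\times X$, and define $\e_c$ by
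\[
\e_c^{2\theta+1}:=\frac{\sqrt{|\mu_0||\mu_1|}}{(M(K),\nu_X)} .
\]
By \eqref{M}, $M(K)\asymp|x_0-x_1|^{-d_*}$, so $\e_c>0$ if and only if $d>d_*$.

The measure $\alpha_*$ is the limit of all minimising sequences, so it is invariant under rotations. Hence $a_0$ and $a_1$ are almost everywhere constant, and $r:=\sqrt{a_0a_1}\geq1$. By Lemma~\ref{lem:radial} and \eqref{ginf}, the numbers $a_0|\mu_0|$ and $a_1|\mu_1|$ coincide, and their common value is
\[
r\sqrt{|\mu_0||\mu_1|}=\e^{2\theta+1}r^{-2\theta}\big(M(K/r),\nu_X\big)+|\gamma^\infty| .
\]
Furthermore, $\gamma^\infty\neq0$ forces $r=1$. If $\e\geq\e_c$, this is incompatible with the last equation, so $\gamma^\infty=0$. If $\e<\e_c$, the first term on the right is smaller than the left-hand side for every $r\geq1$, so $\gamma^\infty\neq0$ and $r=1$. We conclude that
\[
\kappa_i=\Big(1-\big(\e/\e_c\big)^{2\theta+1}\Big)^+\mu_i ,
\]
to be read as $\kappa_i=0$ if $\e_c=0$. A minimiser exists exactly when $\e\geq\e_c$. Below $\e_c$, the singular part lies on the diagonal, and its share of the mass follows the law of the ideal Bose gas \cite{ZUK77} with exponent $2\theta+1$.

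\section{The normalised and truncated problem}\label{sec:cap}

Let $\overline S$ be the set of probability measures in $S$, and let $\overline S_R$ be the subset of those concentrated on $Y_R$. The problem studied in \cite[Section~3.2]{BD23} is the minimisation of $\E_1$ over $\overline S_R$ with $R=|\mu_0|+|\mu_1|$. We now show that the normalisation alone does not restore existence. The factor $z$ acts as its Lagrange multiplier.

\begin{theorem}\label{thm:cap}
For each $\e>0$ there is $z=z(\e)$ for which $|\alpha_*|=1$. With this choice the following hold.
\begin{itemize}
\item[(i)] As $R\to\infty$, $\inf_{\overline S_R}\E_1$ decreases to $\inf_{\overline S}\E_1$. Every minimising sequence for $\E_1$ on $\overline S$ is minimising for $\E_z$ on $S$.
\item[(ii)] If {\rm(A3)} holds and $d\leq4\theta+1$, then $\E_1$ has a unique minimiser on $\overline S$ for every $\e>0$.
\item[(iii)] Under {\rm(A3)} and the hypotheses of Theorem~\ref{thm:main}{\rm(iii)}, the limits \eqref{limits} hold. For each small $\e$, $\E_1$ has no minimiser on $\overline S$, and the plans of its minimisers on $\overline S_R$ converge narrowly to $\Pl\alpha_*+({\rm id},T)_\#(a_0\kappa_0)$ as $R\to\infty$.
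\end{itemize}
\end{theorem}

\begin{proof}
Fix $\e$, and write $V(z)$ and $N(z):=|\alpha_*|>0$ to show the dependence on $z$. By \eqref{tilt},
\begin{equation}\label{zz}
\E_z(\alpha)=\E_{z'}(\alpha)+\e(z-z')|\nu_Y|-\e|\alpha|\log(z/z').
\end{equation}
Evaluate this along a minimising sequence for $\E_{z'}$, and bound the left-hand side from below by \eqref{pyth} and Jensen's inequality. With $N=N(z)$ and $N'=N(z')$, we get
\[
V(z)+\e NF(N'/N)\leq V(z')+\e(z-z')|\nu_Y|-\e N'\log(z/z').
\]
Adding the same inequality with $z$ and $z'$ exchanged gives
\[
(N-N')\log(N/N')\leq(N-N')\log(z/z').
\]
Hence $|\log(N/N')|\leq|\log(z/z')|$, and $N$ is continuous.

Next, evaluate \eqref{zz} with $z'=1$ along a minimising sequence for $\E_z$. Since $\E_1\geq0$, the formula for $V$ gives
\[
\e N(z)\log(1/z)\leq(1+\e)(|\mu_0|+|\mu_1|)+\e|\nu_Y|,
\]
so $N(z)\to0$ as $z\to0$. By \eqref{radial}, Jensen's inequality and Proposition~\ref{prop:dual}(i),
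\[
\e N(z)\gtrsim\delta\int(a_0a_1)^{-\theta}\,dm\gtrsim\delta\rho^{-2\theta}=\min\{4^{-\theta}\delta,\ \delta^{1/(2\theta+1)}\},
\]
so $N(z)\to\infty$ as $z\to\infty$. There is therefore $z=z(\e)$ with $N(z)=1$. The last estimate also shows that, for small $\e$,
\begin{equation}\label{dz}
\delta\lesssim\e,\qquad z\lesssim\e^{-2\theta}.
\end{equation}

(i) Proposition~\ref{prop:dual}(iii), applied with a small and a large value of $z$, provides compactly supported $\alpha^\pm\in S$ of finite energy with $|\alpha^-|<1<|\alpha^+|$. For $z=z(\e)$ it provides a compactly supported minimising sequence $\alpha_{R_j}$ with $|\alpha_{R_j}|\to1$. For suitable signs and suitable $t_j\to0$, the measures $(1-t_j)\alpha_{R_j}+t_j\alpha^\pm$ belong to $\overline S$. They have compact support and, by convexity, still form a minimising sequence for $\E_z$ on $S$. Since $\E_z-\E_1$ is constant on $\overline S$ by \eqref{zz}, this proves (i).

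(ii) The proof of Theorem~\ref{thm:main}(i) gives $\alpha_*\in S$ for every $z$. For $z=z(\e)$ we thus have $\alpha_*\in\overline S$, and (ii) follows from (i) and Proposition~\ref{prop:dual}.

(iii) By \eqref{dz}, $\delta\to0$ as $\e\to0$. Hence $|\Pl\alpha_*|\to0$, by the proof of Theorem~\ref{thm:main}(iii). By (i), \eqref{zz} and \eqref{weak},
\[
\inf_{\overline S}\E_1=V(z)-\e(z-1)|\nu_Y|+\e\log z\leq\UOT(\mu_0,\mu_1)+\e\big(|\mu_0|+|\mu_1|+|\nu_Y|+\log z\big).
\]
By \eqref{dz}, the right-hand side is at most $\UOT(\mu_0,\mu_1)+o(1)$. Using this bound in place of $V$ in \eqref{sandwich}, we obtain \eqref{limits}. For large $R$, minimisers on $\overline S_R$ exist by compactness and lower semicontinuity, and by (i) they are minimising for $\E_z$ as $R\to\infty$. The remaining claims follow from Propositions~\ref{prop:dual}, \ref{prop:seq} and~\ref{prop:monge}.
\end{proof}

\section{Outlook}

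\subsection*{Choice of the reference measure}
Without entropy, the exponent $p$ in Remark~\ref{rem:theta} is a matter of convention. With entropy, it determines together with the radial measure whether the problem has a solution. Within the class (A2), a diffuse plan for all data requires $\theta\geq(d-1)/4$. The Riemannian volume proposed in \cite{BD23} meets this condition in every dimension. The uniform measure in the mass variable, which is the continuous counterpart of the grid in \cite{STVvR24}, fails it from dimension six onwards.

\subsection*{The transition point}
For $d>d_*$ we have proved non-existence for small $\e$ and existence for large $\e$. On the sphere, a single value $\e_c$ separates the two regimes. We do not know whether this remains true for general marginals.

\begin{thebibliography}{SFVTP19}

\bibitem[APP26]{APP26} F.~Andrade, G.~Peyr\'e and C.~Poon. Sample complexity of unbalanced entropic OT. arXiv:2606.24987 (2026).

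\bibitem[BD23]{BD23} M.~Buze and M.~H.~Duong. Entropic regularisation of unbalanced optimal transportation problems. arXiv:2305.02410 (2023).

\bibitem[BL93]{BL93} J.~M.~Borwein and A.~S.~Lewis. Partially-finite programming in $L_1$ and the existence of maximum entropy estimates. \emph{SIAM J. Optim.} 3 (1993).

\bibitem[CPSV18]{CPSV18} L.~Chizat, G.~Peyr\'e, B.~Schmitzer and F.-X.~Vialard. Scaling algorithms for unbalanced optimal transport problems. \emph{Math. Comp.} 87 (2018).

\bibitem[CPT23]{CPT23} G.~Carlier, P.~Pegon and L.~Tamanini. Convergence rate of general entropic optimal transport costs. \emph{Calc. Var. Partial Differential Equations} 62 (2023). arXiv:2206.03347.

\bibitem[Csi84]{Csi84} I.~Csisz\'ar. Sanov property, generalized $I$-projection and a conditional limit theorem. \emph{Ann. Probab.} 12 (1984).

\bibitem[GG97]{GG97} F.~Gamboa and E.~Gassiat. Bayesian methods and maximum entropy for ill-posed inverse problems. \emph{Ann. Statist.} 25 (1997).

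\bibitem[GM96]{GM96} W.~Gangbo and R.~J.~McCann. The geometry of optimal transportation. \emph{Acta Math.} 177 (1996).

\bibitem[L\'eo10]{Leo10} C.~L\'eonard. Entropic projections and dominating points. \emph{ESAIM Probab. Stat.} 14 (2010). arXiv:0711.0206.

\bibitem[LMS18]{LMS18} M.~Liero, A.~Mielke and G.~Savar\'e. Optimal entropy-transport problems and a new Hellinger--Kantorovich distance between positive measures. \emph{Invent. Math.} 211 (2018).

\bibitem[MPW12]{MPW12} R.~J.~McCann, B.~Pass and M.~Warren. Rectifiability of optimal transportation plans. \emph{Canad. J. Math.} 64 (2012).

\bibitem[NPT25]{NPT25} L.~Nenna, P.~Pegon and L.~Tocquec. Convergence rates for regularized unbalanced optimal transport: the discrete case. arXiv:2507.07917 (2025).

\bibitem[SFVTP19]{SFVTP19} T.~S\'ejourn\'e, J.~Feydy, F.-X.~Vialard, A.~Trouv\'e and G.~Peyr\'e. Sinkhorn divergences for unbalanced optimal transport. arXiv:1910.12958 (2019).

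\bibitem[STVvR24]{STVvR24} B.~Sturmfels, S.~Telen, F.-X.~Vialard and M.~von Renesse. Toric geometry of entropic regularization. \emph{J. Symbolic Comput.} 120 (2024). arXiv:2202.01571.

\bibitem[TG22]{TG22} D.~Terj\'ek and D.~Gonz\'alez-S\'anchez. Optimal transport with $f$-divergence regularization and generalized Sinkhorn algorithm. \emph{Proceedings of AISTATS}, PMLR 151 (2022). arXiv:2105.14337.

\bibitem[ZUK77]{ZUK77} R.~M.~Ziff, G.~E.~Uhlenbeck and M.~Kac. The ideal Bose--Einstein gas, revisited. \emph{Phys. Rep.} 32 (1977).

\end{thebibliography}

\end{document}
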